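# Sharp Order Barriers for Rational Multipoint Methods with Hermitian Information at Flat Simple Roots

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method has order $m$ at a simple root where the first nonzero derivative after $f'$ is $f^{(m)}$. The weight with which Sivakumar and Jayaraman raise two Newton steps from order 4 to order 5 lowers the order at such roots from $m^2$ to $3m-2$ when $m\ge3$. We determine how far the ordinary order can be raised without such a loss, for local methods without memory that are given by rational formulas and use Hermitian information. If a method with $2k$ evaluations is as fast as $k$ Newton steps for every $m$, its ordinary order is at most $\frac12[(2+\sqrt2)^k+(2-\sqrt2)^k]$, and this bound is attained. The efficiency indices of these methods therefore have supremum $\sqrt{2+\sqrt2}\approx1.848$. This is one end of an exact trade-off. At the other end, a method of optimal order $2^{n-1}$ has order $O(m^{\lfloor(n+1)/3\rfloor})$ as $m\to\infty$, and the exponent is sharp. In the same class we also find the maximal order when $m$ is known.

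**Keywords:** Newton's method; multipoint iteration; weight function; flat root; maximal order; efficiency index

**MSC:** 65H05; 65D05; 41A25

## 1. Introduction

Let $\alpha$ be a simple root of a scalar equation $f(x)=0$. The standard against which iterative methods for finding $\alpha$ are measured is Newton's method,
$$\psi(x)=x-\frac{f(x)}{f'(x)}.$$
It has order two with two evaluations, so its efficiency index is 1.414. If $f''(\alpha)=\dots=f^{(m-1)}(\alpha)=0$, the same formula has order at least $m$ (see Gerlach [1]). The secant method also speeds up at such roots (see Raydan [2]).

Multipoint methods improve the efficiency index. Kung and Traub [3] obtained order $2^{n-1}$ from $n$ evaluations and conjectured that this is maximal. Woźniakowski [4] proved the conjecture for Hermitian information, and Colbrook [5] recently proved it in general. These bounds concern the worst case over all simple roots. They do not determine what happens when $f''(\alpha)=0$.

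Sivakumar and Jayaraman [6] inserted a weight into two consecutive Newton steps:
$$y=x-\frac{f(x)}{f'(x)},\qquad z=y-G(\eta)\frac{f(y)}{f'(y)},\qquad \eta=\frac{f'(y)}{f'(x)}.\tag{1}$$
This raises the order from 4 to 5 with no further evaluation, and one more weighted step gives order 8. The gain has a price. If $f''(\alpha)=0\ne f'''(\alpha)$, the unweighted steps have order 9, whereas (1) has order 7 (Section 5).

The aim of this paper is to decide when that price must be paid. For local rational methods with Hermitian information, as defined in Section 2, we prove three sharp results.

1. A method with $2k$ evaluations that is never slower than $k$ Newton steps has ordinary order at most $2,6,20,68,232,\dots$ for $k=1,2,\dots$. The Kung–Traub values are $2,8,32,128,512,\dots$.
2. More generally, we find the largest ordinary order that $n$ evaluations allow when the order must also be at least $m^d$ for every $m$.
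3. For a single known $m$, we find the largest order attainable with $n$ evaluations. For $m=3$ it is $3,6,14,31,70,\dots$ for $n=2,3,\dots$.

The case $m=2$ of the third result is the classical one [3,4]. To our knowledge the rest is new. The constructions build on the inverse interpolation of [3]. The upper bounds use an infinitesimal form of the data-preserving perturbations of [4,7]. The additional ingredient is a rigidity argument, which shows that high order for large $m$ forces certain steps to be exactly unweighted secant or Newton steps.

Section 2 gives the definitions and Section 3 the methods. Section 4 proves their orders and the matching upper bounds. Sections 5 and 6 contain examples and an application, and Section 7 concludes.

## 2. Preliminaries

All functions are real analytic. We write $e=x-\alpha$, $e_j=x_j-\alpha$ and $s=t-\alpha$. The complete homogeneous symmetric polynomial of degree $r$ is denoted by $h_r$.

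**Definition 1.** *A simple root $\alpha$ has flatness $m\ge2$ if*
$$f(t)=f'(\alpha)\,[\,s+c_ms^m+O(s^{m+1})\,],\qquad c_m\ne0.$$

At such a root $\psi(x)-\alpha=(m-1)c_me^m+O(e^{m+1})$. Hence $k$ Newton steps have order exactly $m^k$.

**Definition 2.** *A rational method with $n$ evaluations starts from $x_1=x$ and computes*
$$Y_j=f^{(\nu_j)}(x_j),\qquad x_{j+1}=R_j(x,Y_1,\dots,Y_j),\qquad j=1,\dots,n,$$
*where the $R_j$ are real rational functions independent of $f$. The next iterate is $x_{n+1}$. The information is Hermitian if $\nu_j$ is the number of indices $i<j$ for which $x_i$ and $x_j$ are given by the same rational function.*

Thus a derivative is evaluated at a point only after all lower derivatives have been evaluated there. Unless stated otherwise, *method* means a rational method with Hermitian information. The class contains both Kung–Traub families and all three methods of [6] with rational weights. It does not contain Jarratt's method.

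Upper bounds will be proved on the test polynomials
$$f(t)=bs+a_ms^m+\dots+a_{m+n}s^{m+n}.\tag{2}$$

**Definition 3.** *A method is local at $m$ if, for almost all $(\alpha,b,a_m,\dots,a_{m+n})$, it is defined for $x\neq\alpha$ near $\alpha$ and all $x_j$ tend to $\alpha$ as $x\to\alpha$. It is local if this holds for every $m\ge2$. We write $q_j=q_j(m)$ for the order of vanishing of $e_j$ at $e=0$ for almost all parameters. The order at flatness $m$ is $p_m=q_{n+1}(m)$.*

Section 4.2 shows that these numbers are well defined. Any order valid at all roots of flatness $m$ is at most $p_m$. We call $p_2$ the *ordinary order* and $p_2^{1/n}$ the *efficiency index*. The orders of the methods constructed below are proved for every analytic function.

We shall use the secant point and its classical error formula [8]:
$$\sigma_j=x_j-\frac{f(x_j)}{f[x_{j-1},x_j]},\qquad \sigma_j-\alpha=e_{j-1}e_j\,\frac{f[x_{j-1},x_j,\alpha]}{f[x_{j-1},x_j]}.\tag{3}$$
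If $x_{j-1}=x_j$, this is the Newton point.

## 3. Construction of the Methods

Let $n\ge2$. Both methods take $x_1=x_2=x$ and evaluate $f(x),f'(x),f(x_3),\dots,f(x_n)$. As usual, the computation stops if some $f(x_j)$ is zero. Let $y_j=f(x_j)$, and let $\varphi$ be the local inverse of $f$.

**Method I (known flatness).** Fix $m\ge2$. For $j=2,\dots,n$, put
$$x_{j+1}=L_j(0),\qquad L_j\in\operatorname{span}\{1,\ y,\ y^m,y^{m+1},\dots,y^{m+j-3}\},$$
where $L_j$ interpolates $\varphi$ at $y_1,\dots,y_j$. The double node $y_1=y_2$ imposes $L_j'(y_1)=1/f'(x)$. For $j=2$ the basis is $\{1,y\}$, so $x_3$ is the Newton point.

For $m=2$ this is the inverse interpolation of Kung and Traub. In that case we denote $L_j(0)$ by $T_j$, however the nodes were obtained. The interpolation remainder gives
$$T_j-\alpha=O(|e_1\cdots e_j|).\tag{4}$$

**Method II (unknown flatness).** A *pattern* is a division of $1,\dots,n$ into $d$ consecutive blocks, each of length at least two. A block is *short* if its length is two, and *long* otherwise. Given a pattern, define for $j=2,\dots,n$
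$$x_{j+1}=\begin{cases}\sigma_j,& j\text{ ends a short block},\\ \sigma_j+W(\rho_j)(T_j-\sigma_j),& j\text{ ends a long block that is not the first block},\\ T_j,&\text{otherwise},\end{cases}$$
with the weight function
$$W(\rho)=1-(1-\rho^2)^{2^n},\qquad \rho_j=\frac{f[x_{j-2},x_{j-1},x_j]}{f[x_1,x_2,x_3]}.$$
To each pattern we attach the integers
$$Q_1=1,\qquad Q_{j+1}=\begin{cases}Q_{j-1}+Q_j,& j\text{ ends a short block},\\ Q_1+\dots+Q_j,&\text{otherwise}.\end{cases}\tag{5}$$

**A special case with four evaluations.** Two short blocks give the fourth order Kung–Traub step followed by a secant step:
$$y=x-\frac{f(x)}{f'(x)},\qquad z=y-\frac{f(y)}{f'(x)\,(1-f(y)/f(x))^2},\qquad x_{\rm new}=z-\frac{f(z)}{f[y,z]}.\tag{6}$$

## 4. Convergence Analysis

### 4.1. Orders of the Two Methods

For fixed $m$, define
$$M_1=M_2=1,\qquad M_{j+1}=M_1+\dots+M_j+(m-2)M_{j-1}\quad(j\ge2).\tag{7}$$
Thus $M_3=m$, $M_4=2m$, $M_5=m^2+m+2$ and $M_6=3m^2+4$. For $j\ge3$ we have $M_{j+1}=2M_j+(m-2)(M_{j-1}-M_{j-2})$. Consequently $M_j\ge2M_{j-1}$ for $j\ge3$.

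**Theorem 1.** *Method I has order at least $M_{n+1}$ at every simple root of flatness at least $m$.*

**Proof.** It suffices to prove by induction that
$$e_{j+1}=O\big(|e_1\cdots e_j|\,|e_{j-1}|^{m-2}\big).\tag{8}$$
For $j=2$ this is the estimate for Newton's method. Let $j\ge3$. The earlier cases give $y_{i+1}=o(y_i)$ for $2\le i<j$.

Write $\varphi(y)=\alpha+y/f'(\alpha)+y^m\chi(y)$ with $\chi$ analytic, and write
$$L_j(y)=\alpha+y/f'(\alpha)+\delta+\beta y+y^mp(y),\qquad \deg p\le j-3.$$
Then $\delta=e_{j+1}$, and the interpolation conditions say that $\delta y^{-m}+\beta y^{1-m}+p$ interpolates $\chi$.

Take the divided difference over a collection $E$ of $j-1$ of the nodes. This annihilates $p$. The divided difference of $y^{-r}$ is $(-1)^{j}h_{r-1}(E^{-1})/\prod_Ey_i$, where $E^{-1}$ lists the reciprocals of the nodes. Hence
$$\delta\,h_{m-1}(E^{-1})+\beta\,h_{m-2}(E^{-1})=O\Big(\prod_E|y_i|\Big).$$
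If $y_*$ is the node of least modulus in $E$, then $h_r(E^{-1})=(1+o(1))y_*^{-r}$. The one exception is $E=\{y_1,y_1\}$, where $h_r(E^{-1})=(r+1)y_1^{-r}$. Omitting first $y_j$ and then $y_{j-1}$, we obtain
$$\frac{O(1)\,\delta}{y_{j-1}}+\beta=O\Big(\frac{|y_1\cdots y_j|\,|y_{j-1}|^{m-2}}{|y_j|}\Big),\qquad \frac{(1+o(1))\,\delta}{y_j}+\beta=O\Big(\frac{|y_1\cdots y_j|\,|y_j|^{m-2}}{|y_{j-1}|}\Big).$$
Subtraction gives (8).

For the homogeneous problem the same elimination gives $\delta=\beta=0$, and then $p=0$. So $L_j$ exists and is unique for small $e$, and it depends rationally on the data. □

**Theorem 2.** *For every pattern with $d$ blocks and every $m\ge2$, Method II has order at least $\max\{Q_{n+1},m^d\}$ at every root of flatness $m$. If $d\ge2$ and all blocks are short, the order exceeds $m^d$.*

**Proof.** We show by induction that $e_{j+1}=O(|e\,e_j|)$ and $e_{j+1}=O(|e|^{Q_{j+1}})$ for $j\ge2$. The first estimate keeps $x_2,x_3,\dots$ distinct until the root is hit.

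If $x_{j+1}=T_j$, both estimates follow from (4). If $x_{j+1}=\sigma_j$, they follow from (3), which gives
$$\sigma_j-\alpha=O(|e_{j-1}|^{m-1}|e_j|).\tag{9}$$

Now consider a weighted step. Here $j-2\ge3$, so $e_{j-2}=O(e^2)$. Also
$$f[x_1,x_2,x_3]=(m-1)f'(\alpha)c_me^{m-2}(1+O(e))\neq0.$$

If $m=2$, then $\rho_j=1+O(e)$ and $1-W(\rho_j)=O(|e|^{2^n})$. Hence $e_{j+1}=O(|e_1\cdots e_j|+|e|^{2^n}|e_j|)$. This suffices because $Q_{j+1}\le2^n$.

If $m\ge3$, then $\rho_j=O(|e_{j-2}/e|^{m-2})$, so $W(\rho_j)=O(\rho_j^2)=O(|e_{j-2}|^{m-2})$. Hence
$$e_{j+1}=O\big(|e_{j-2}|^{m-2}|e_1\cdots e_j|+|e_{j-1}|^{m-1}|e_j|\big).\tag{10}$$
Since $j$ ends a long block, $Q_j=2Q_{j-1}$ and $Q_{j+1}=4Q_{j-1}$. Therefore $(m-1)Q_{j-1}+Q_j\ge Q_{j+1}$, and the induction is complete.

By (9) and (10), a block beginning with $x_i$ produces a point with error $O(|e_i|^m)$. For the first block this follows from $e_3=O(e^m)$, and for a weighted step with $m=2$ we only need the evident bound $Q_{n+1}\ge2^d$. Thus the order is at least $m^d$.

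In a short block beginning with $x_i$, $i\ge3$, we have $e_{i+1}=O(e^2|e_i|)$ and so $e_{i+2}=O(e^2|e_i|^m)$. This proves the last assertion. □

To find the best pattern, put $A_0=B_0=1$ and
$$A_{k+1}=A_k+B_k,\qquad B_{k+1}=A_k+3B_k.$$
For $k=1,2,\dots$ the sequences are $A_k=2,6,20,68,\dots$ and $B_k=4,14,48,164,\dots$. Solving the recurrence gives
$$A_k=\tfrac12\big[(2+\sqrt2)^k+(2-\sqrt2)^k\big].$$

**Proposition 1.** *For $n\ge2d$, the largest value of $Q_{n+1}$ over all patterns with $d$ blocks is*
$$P(n,d)=2^{n-2d}\max\big\{A_{k_0}B_{k_1}\cdots B_{k_r}:\ 0\le r\le n-2d,\ k_i\ge1,\ k_0+\dots+k_r=d\big\}.$$
*In particular, $P(2d,d)=A_d$. Moreover $P(n,d)\le2^{n-1}$, with equality exactly when $n\ge3d-1$.*

**Proof.** Follow the pair $(Q,\Sigma)=(Q_i,\,Q_1+\dots+Q_i)$, where $i$ runs through the first indices of the blocks and then $n+1$. It starts at $(1,1)$. A short block maps it to $(Q+\Sigma,\,Q+3\Sigma)$. A long block of length $L$ maps it to $2^{L-2}\Sigma\cdot(A_1,B_1)$. The latter formula also holds for a short first block.

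Cut the pattern before each long block that is not the first block. Suppose that the resulting groups contain $k_1,\dots,k_r,k_0$ blocks, in this order. Then
$$Q_{n+1}=2^{n-2d}B_{k_1}\cdots B_{k_r}A_{k_0}.$$
Necessarily $r\le n-2d$. Every such choice occurs, because surplus indices can be placed in the first block.

For $k\ge1$ we have $A_k\le4^k/2$ and $B_k\le4^k$, with equality only at $k=1$. So $P(n,d)\le 2^{n-1}$, with equality exactly when $r=d-1$ is allowed. □

### 4.2. Perturbations That Preserve the Data

Fix $m$ and a method that is local at $m$. Regard the parameters in (2) as indeterminates, and let
$$F=\mathbb R(\alpha,b,a_m,\dots,a_{m+n})((e))$$
be the field of formal Laurent series in $e$. Let $v$ be the order of vanishing in $e$, and let $\mathcal O=\{z\in F:v(z)\ge0\}$.

Run the method on (2) from $x=\alpha+e$. Almost every real parameter vector is algebraically independent over the field generated by the coefficients of the $R_j$. Substituting such a vector changes no order of vanishing. Hence the run is defined in $F$, and $q_j=v(e_j)\ge1$. Put
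$$S_j=q_1+\dots+q_j,\qquad \Pi_j(t)=(t-x_1)\cdots(t-x_j),$$
with $S_j=0$ for $j\le0$ and $\Pi_0=1$.

Call a polynomial $g$ *admissible* if
$$g=\delta f'+\beta s+s^m\sum_{i=0}^nw_is^i,\qquad \delta\in e\mathcal O,\quad \beta,w_i\in\mathcal O.$$
Equivalently, $g\in\mathcal O[s]$, $\deg g\le m+n$, $g(\alpha)\in e\mathcal O$, and $g-g(\alpha)f'/b$ is a constant multiple of $s$ modulo $s^m$. Here $g(\alpha)$ is the value at $t=\alpha$.

To an admissible $g$ we attach the following derivation of $F$:
$$D=\delta(\partial_e-\partial_\alpha)+\beta\,\partial_b+\sum_iw_i\,\partial_{a_{m+i}}.$$
Extend it to $F[t]$ by $Dt=0$. Then
$$Dx=0,\qquad Df=g,\qquad D\alpha=-g(\alpha)/b,\qquad v(Dz)\ge v(z)\quad(z\in F).\tag{11}$$
The last property holds because $\delta\in e\mathcal O$.

**Lemma 1.** *If $g$ is admissible and $Dz=0$, then $v(z-\alpha)\le v(g(\alpha))$. If an admissible $g$ is divisible by $\Pi_j$, where $j\le n$, then $Dx_1=\dots=Dx_{j+1}=0$, and so $q_{j+1}\le v(g(\alpha))$.*

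**Proof.** The first claim follows from (11), since $D(z-\alpha)=g(\alpha)/b$.

For the second, suppose that $i\le j$ and that $D$ annihilates $x,Y_1,\dots,Y_{i-1}$. Then $Dx_i=0$, so $DY_i=g^{(\nu_i)}(x_i)$. This is zero because $(t-x_i)^{\nu_i+1}$ divides $\Pi_j$. Induction on $i$ finishes the proof. □

When $m=2$, the polynomial $\Pi_j$ is itself admissible for $1\le j\le n$. Therefore
$$q_{j+1}(2)\le q_1(2)+\dots+q_j(2).\tag{12}$$

**Lemma 2.** *Let $z_1,\dots,z_r\in\alpha+e\mathcal O$, where $1\le r\le n+1$. Put $\Pi=\prod_{i\le r}(t-z_i)$ and $\lambda=e\prod_{i\le r-2}(z_i-\alpha)^m$. For every $p\in\mathcal O[s]$ there is an admissible $g$ with $g\equiv\lambda p\pmod\Pi$.*

**Proof.** A single point may be listed twice, so assume $r\ge2$. Write $\Pi=UV$, where $V$ is the product of the last two factors.

Modulo $U$, the constant $U(\alpha)$ is a multiple of $s$ in $\mathcal O[s]$. So $\lambda=\pm eU(\alpha)^m$ is a multiple of $s^m$ modulo $U$. It follows that $\lambda V$ is a multiple of $s^m$ modulo $\Pi$.

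Since $V\equiv s^2\pmod e$, the remainder of $f'$ on division by $V$ has constant term congruent to $b$ modulo $e$. That term is a unit of $\mathcal O$. Hence $p\equiv\delta_0f'+\beta_0s\pmod V$ for some $\delta_0,\beta_0\in\mathcal O$. Multiplying by $\lambda$ gives
$$\lambda p\equiv\lambda\delta_0f'+\lambda\beta_0s+s^mw\pmod\Pi$$
for some $w\in\mathcal O[s]$. Reducing $w$ modulo the monic polynomial $\Pi$ makes $\deg w\le n$. The right side is then admissible. □

Apply Lemma 2 to the points $x_1,\dots,x_j,\alpha$, with $x_i$ and $\alpha$ listed last, and take $p=\Pi_j$. The resulting $g$ is divisible by $\Pi_j$, and $g(\alpha)=\lambda\Pi_j(\alpha)$. Lemma 1 yields
$$q_{j+1}\le1+S_j+m(S_j-q_i)\qquad(1\le i\le j\le n).\tag{13}$$
In particular, all $q_j$ are finite.

Let $K_j$ be the field of real rational functions in the variables $x,Y_1,\dots,Y_j$. The next lemma limits how small a nonzero rational function of the data can be. Its bound does not involve the last two points.

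**Lemma 3.** *For every nonzero $R\in K_j$, $j\le n$, the value of $R$ in $F$ is defined and satisfies*
$$v(R)\le C\,(1+mS_{j-2}),$$
*where $C$ depends on $R$ and on the method, but not on $m$.*

**Proof.** Let $Z_i=f[x_1,\dots,x_i]\in\mathcal O$. We first show, by induction on the degree, that every nonzero real polynomial $N$ satisfies
$$0\le v\big(N(x,Z_1,\dots,Z_j)\big)\le(\deg N)(1+mS_{j-2}).\tag{14}$$
The lower bound is clear. If $N$ involves only $x$, then $v(N)=0$ because $\alpha$ is an indeterminate.

Otherwise let $Z_i$ be the last variable that occurs in $N$. Lemma 2 gives an admissible $g\equiv\lambda\Pi_{i-1}\pmod{\Pi_i}$ with $v(\lambda)=1+mS_{i-2}$. By Lemma 1, $D$ annihilates $x_1,\dots,x_i$. Thus $DZ_l=g[x_1,\dots,x_l]$ for $l\le i$. This equals $0$ for $l<i$ and $\lambda$ for $l=i$. By (11),
$$v(N)\le v(DN)=v(\lambda)+v(\partial N/\partial Z_i).$$
This proves (14).

The Hermite formula for divided differences expresses $Z_i$ as an affine function of $Y_i$ over $K_{i-1}$, with nonzero slope. Hence $x,Z_1,\dots,Z_i$ generate $K_i$, and this change of variables does not depend on $m$.

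If evaluation embeds $K_{i-1}$ in $F$, then formally distinct points among $x_1,\dots,x_i$ remain distinct in $F$. The Hermite formula then holds in $F$, and (14) shows that $K_i$ embeds as well. By induction $K_j$ embeds. Now write $R$ as a quotient of polynomials in $x,Z_1,\dots,Z_j$ and apply (14). □

### 4.3. The Maximal Order for a Given Flatness

**Theorem 3.** *Let $m\ge2$. Every rational method with $n$ Hermitian evaluations that is local at $m$ satisfies $p_m\le M_{n+1}$. Thus Method I has maximal order in this class.*

**Proof.** We prove $q_j\le M_j$ by induction. For $m=2$ this follows from (12), so let $m\ge3$.

The admissible polynomial $ef'(t)-f'(x)s$ vanishes at $x$ and equals $eb$ at $\alpha$. By Lemma 1,
$$q_2=1\qquad\text{and}\qquad v\big(\tfrac12(x_1+x_2)-\alpha\big)=1.\tag{15}$$

Now let $j\ge2$. Relabel $e_1,\dots,e_j$ as $u_1,\dots,u_j$, with valuations $r_1\ge r_2\ge\cdots$. By induction, $r_2\le M_{j-1}$. Put
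$$H_i=h_i(u_1^{-1},\dots,u_j^{-1}),\qquad \widetilde H_i=h_i(u_2^{-1},\dots,u_j^{-1}),\qquad \kappa=ma_m/b.$$
Then $v(H_i)\ge-ir_1$ and $v(\widetilde H_i)\ge-ir_2$. For $\mu\in F$, expand
$$\frac{1-s/u_1+\mu s+\kappa s^{m-1}}{\prod_{i\le j}(1-s/u_i)}=\sum_{i\ge0}\theta_is^i.$$
Here $\theta_0=1$ and
$$\theta_i=\widetilde H_i+\mu H_{i-1}\quad(1\le i\le m-2),\qquad \theta_{m-1}=\widetilde H_{m-1}+\mu H_{m-2}+\kappa.$$

Suppose that $e^N\theta_i\in\mathcal O$ for all $i<m$, and put $g=e^N\Pi_j\sum_{i<m}\theta_is^i$. Then $g\in\mathcal O[s]$ and
$$g\equiv e^N\Pi_j(\alpha)\,(1-s/u_1+\mu s+\kappa s^{m-1})\pmod{s^m}.$$
Since $f'/b\equiv1+\kappa s^{m-1}\pmod{s^m}$, the polynomial $g$ is admissible. Lemma 1 gives $q_{j+1}\le S_j+N$.

*Case 1: $r_1>r_2$ or $j=2$.* We claim that $v(H_{m-2})=-(m-2)r_1$. If $r_1>r_2$, the monomial $u_1^{-(m-2)}$ dominates all others. If $j=2$, cancellation would require the constant term of $u_1/u_2$ to be a root of unity other than $1$. In a field of real rational functions the only candidate is $-1$, and (15) excludes it.

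Choose $\mu=-\widetilde H_{m-1}/H_{m-2}$. Then $\theta_{m-1}=\kappa$, and for $1\le i\le m-2$,
$$v(\mu H_{i-1})\ge-(m-1)r_2+(m-1-i)r_1\ge-ir_2.$$
So we may take $N=(m-2)r_2$, and (7) gives $q_{j+1}\le M_{j+1}$.

*Case 2: $r_1=r_2$ and $j\ge3$.* Take $\mu=0$ and $N=(m-1)r_2$. Here $q_j\le r_2$, so $q_j+r_2\le2M_{j-1}\le M_j$. Therefore
$$q_{j+1}\le S_{j-1}+(q_j+r_2)+(m-2)r_2\le M_{j+1}.\qquad\square$$

### 4.4. The Trade-Off between Ordinary and Flat Roots

**Theorem 4.** *Consider a local rational method with $n$ Hermitian evaluations, and let $d\ge1$ be an integer. If $p_m$ is not $O(m^{d-1})$ as $m\to\infty$, then*
$$n\ge2d\qquad\text{and}\qquad p_2\le P(n,d).$$
*Conversely, whenever $n\ge2d$ there is such a method with order at least $\max\{P(n,d),m^d\}$ at every root of flatness $m$, for every $m\ge2$.*

**Proof.** The converse follows from Theorem 2 and Proposition 1. In the rest of the proof, $O$ refers to $m\to\infty$.

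For $l=0,\dots,d$, let $j_l$ be the least index $j$ such that $q_j(m)$ is not $O(m^{l-1})$. Then $j_0=1$, and the hypothesis gives $j_l\le n+1$.

*Step 1: $j_{l+1}\ge j_l+2$.* Fix $l<d$ and put $j=j_l$. Then $S_{j-1}=O(m^{l-1})$. By (13), or trivially if $j=1$, we have $q_j=O(m^l)$. Hence $j<j_{l+1}\le n+1$. Applying (13) with $i=j$ gives
$$q_{j+1}\le1+S_j+mS_{j-1}=O(m^l).$$
Thus $j_{l+1}\ge j+2$. Summing over $l$ gives $n\ge2d$.

*Step 2: if $j=j_l$ and $j_{l+1}=j+2$, then $x_{j+2}=\sigma_{j+1}$ as rational functions.* Because the information is Hermitian, $\sigma_{j+1}\in K_{j+1}$. Let $q=\min(q_j,q_{j+1})$. Apply (13) to $q_{j+2}$, with $i$ the index of the larger of $q_j$ and $q_{j+1}$. This gives
$$q_{j+2}\le1+S_{j+1}+mS_{j-1}+mq=mq+O(m^l).$$
Also $f[x_j,x_{j+1}]$ is a unit of $\mathcal O$, and
$$f[x_j,x_{j+1},\alpha]=\sum_{i\ge m}a_i\,h_{i-2}(e_j,e_{j+1}).\tag{16}$$
So (3) gives $v(\sigma_{j+1}-\alpha)\ge mq$. It follows that
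$$v(x_{j+2}-\sigma_{j+1})\ge\min(q_{j+2},mq)\ge q_{j+2}-O(m^l).$$

Suppose that $x_{j+2}-\sigma_{j+1}$ is a nonzero element of $K_{j+1}$. Lemma 3 bounds its valuation by $C(1+mS_{j-1})=O(m^l)$. Then $q_{j+2}=O(m^l)$, contrary to $j_{l+1}=j+2$.

*Step 3: the ordinary order.* Form the pattern whose blocks begin at $j_0,\dots,j_{d-1}$. By Step 1, every block has length at least two. If the last block is short, then $j_d=n+1$. So Step 2 applies to every short block $\{j,j+1\}$.

The identity in Step 2 is an identity of rational functions, so it also holds when $m=2$. In that case (16) is a unit, and (3) gives
$$q_{j+2}(2)=q_j(2)+q_{j+1}(2).$$
At all other indices we use (12). Comparison with (5) gives $q_j(2)\le Q_j$ for every $j$. Hence $p_2\le Q_{n+1}\le P(n,d)$. □

Say that a method *keeps up with Newton's method* if $p_m^{1/n}\ge m^{1/2}$ for every $m\ge2$.

**Corollary 1.** *If a local rational method with $n$ Hermitian evaluations keeps up with Newton's method, then $n=2k$ is even and*
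$$p_2\le\tfrac12\big[(2+\sqrt2)^k+(2-\sqrt2)^k\big].$$
*Method II with $k$ short blocks keeps up with Newton's method and attains this bound. The efficiency indices of such methods have supremum $\sqrt{2+\sqrt2}$, which is not attained.*

**Proof.** Apply Theorem 4 with $d=\lceil n/2\rceil$. The inequality $n\ge2d$ forces $n=2k$, and $P(2k,k)=A_k$. Theorem 2 gives attainment. Finally, $A_k<(2+\sqrt2)^k$ and $A_k^{1/k}\to2+\sqrt2$. □

**Corollary 2.** *Let $n\ge2$. If a local rational method with $n$ Hermitian evaluations has ordinary order $2^{n-1}$, then $p_m=O(m^{\lfloor(n+1)/3\rfloor})$. Some such method has $p_m\ge m^{\lfloor(n+1)/3\rfloor}$ for every $m$.*

**Proof.** For $d=\lfloor(n+1)/3\rfloor+1$ we have $n<3d-1$. So either $n<2d$ or $P(n,d)<2^{n-1}$, and Theorem 4 gives the bound. For $d=\lfloor(n+1)/3\rfloor$ we have $P(n,d)=2^{n-1}$, and the converse part applies. □

**Remark 1.** Rationality cannot be dropped from Theorem 4. The first three evaluations of Method I do not depend on $m$, and $\log|f(x_3)|/\log|f(x)|$ tends to the flatness as $x\to\alpha$. A procedure that rounds this quotient and then continues with Method I has order at least $M_{n+1}$ for all $m$ at once.

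## 5. Examples

The values in this section come from the formulas above and from exact expansions. Table 1 lists the first values of the trade-off.

**Table 1.** The largest ordinary order $P(n,d)$ compatible with order at least $m^d$ at every flatness $m$. A dash means that no such method exists.

| | $n=4$ | $5$ | $6$ | $7$ | $8$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|
| $d=1$ | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| $d=2$ | 6 | 16 | 32 | 64 | 128 | 256 | 512 |
| $d=3$ | – | – | 20 | 56 | 128 | 256 | 512 |
| $d=4$ | – | – | – | – | 68 | 192 | 448 |
| $d=5$ | – | – | – | – | – | – | 232 |

The fifth order method of [6] is (1). The eighth order method continues with $z-H(\eta)f(z)/f'(y)$. Up to cubic terms in $\eta-1$, the weights are
$$G(\eta)=1+\tfrac14(\eta-1)^2,\qquad H(\eta)=1+\tfrac12(\eta-1)^2.$$
We read the numbers $1/4$ and $1/2$ in conditions (11) of [6] as Taylor coefficients. This reading reproduces the error equations stated there.

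At a root of flatness $m\ge3$,
$$y-\alpha\sim(m-1)c_me^m,\qquad \eta-1\sim-mc_me^{m-1},\qquad f'(y)/f'(\alpha)=1+O(e^{m(m-1)}).$$
Since $m(m-1)>2(m-1)$, the weights supply the dominant errors. The error of $z$ is asymptotic to $-\frac14(\eta-1)^2(y-\alpha)$, and that of the next point to $-\frac12(\eta-1)^2(z-\alpha)$. The two orders are therefore exactly $3m-2$ and $5m-4$.

For comparison, (4) and (9) give order at least $m^2+2$ for method (6). For Method II with blocks of lengths 2 and 3, formulas (4) and (10) give order at least $\min\{m^2+2m+8,\ m^2+3m+2\}$ when $m\ge3$.

**Table 2.** Orders at roots of flatness $m$.

| Method | Evaluations | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| Two Newton steps | 4 | 4 | 9 | 16 | 25 |
| Fifth order method of [6] | 4 | 5 | 7 | 10 | 13 |
| Method (6) | 4 | 6 | ≥ 11 | ≥ 18 | ≥ 27 |
| Method I, $m$ known | 4 | 8 | 14 | 22 | 32 |
| Eighth order method of [6] | 5 | 8 | 11 | 16 | 21 |
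| Method II, block lengths 2 and 3 | 5 | 16 | ≥ 20 | ≥ 30 | ≥ 42 |
| Method I, $m$ known | 5 | 16 | 31 | 52 | 79 |

For $f(t)=t+t^3$, the leading errors of the first three methods in Table 2 are $16e^9$, $-\frac92e^7$ and $-8e^{11}$.

With four evaluations, the loss suffered by (1) can thus be avoided up to ordinary order six. By Theorem 4, every local method in our class with four evaluations and ordinary order seven or eight has only $p_m=O(m)$.

## 6. An Application

Flatness is sometimes known in advance. Let $f$ be a nonzero solution of $f''+\omega(t)f=0$ with $\omega$ analytic. Every zero of $f$ is simple and satisfies $f''(\alpha)=0$. An example is $f(t)=\sqrt t\,J_\nu(t)$ for $t>0$, whose zeros are the positive zeros of the Bessel function.

At these zeros, Method I with $m=3$ has order at least 14, 31 and 70 with four, five and six evaluations. The corresponding Kung–Traub bounds for general roots are 8, 16 and 32. Method I does not use $\omega$, and Theorem 3 places no limit on methods that do.

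## 7. Conclusions

For local rational methods with Hermitian information, we have determined the maximal order at each fixed flatness. We have also determined the exact trade-off between the ordinary order and the growth exponent of the order in $m$. In this class, Newton's method can be improved at all flatnesses simultaneously, but only to efficiency indices below $\sqrt{2+\sqrt2}$. With the four evaluations of the fifth order method in [6], the largest ordinary order obtainable in this way is six. The upper bounds do not cover non-Hermitian information, such as Jarratt's, and we leave that case open.
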